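# Operator Induction at Every Sample Size: Convergence Rates and Monotone Errors

Claude

*Autonomous unpublished manuscript*

Solomonoff's convergence theorem for operator induction bounds the total expected squared error by $k\ln2$ when the source has a $k$-bit description. It does not make the individual errors decrease, nor give them a rate. We describe two predictors that keep a total bound for arbitrary questions, and control each individual error when the questions are independent and identically distributed (i.i.d.).

The first allows answers of any length. For any chosen $0<\varepsilon<1$ its total error is at most $k\ln2/(1-\varepsilon)$. With i.i.d. questions its $n$th expected error is at most $k\ln2/(\varepsilon n)$, and its error is $o(1/n)$ both in the mean and almost surely.

The second is randomized, and needs a known bound $L$ on the number of symbols in an answer. Its total error is at most $4Lk\ln2$, and with i.i.d. questions its expected error never increases. Some dependence on length is unavoidable: there is a class of $\ell$ sources with $\ell$-bit answers for which Solomonoff's bound is $\ln\ell$, while every monotone predictor has total error $\Omega(\sqrt\ell)$ on some source.

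*Keywords: operator induction, universal distribution, convergence theorem, individual risk, monotone learning curve*

## 1. INTRODUCTION

Let $r_n$ be the expected error of a predictor on its $n$th question. A convergence theorem can make three kinds of statement about these numbers.

The first is that their sum is small. Solomonoff [1] proves $\sum_n r_n\le k\ln2$ for his universal distribution, where $k$ is the description length of the source.

The second is that each of them is small: $r_n=O(k/n)$ for every $n$, and $nr_n\to0$.

The third is that they are *monotone*: $r_{n+1}\le r_n$, so that one more example is never expected to do harm. Together with the first statement, this implies the second.

Solomonoff reads bounds on the sum as showing that errors fall with sample size, and fall faster than $1/n$. Neither conclusion follows from the sum alone. We will obtain both, for i.i.d. questions, by changing the way the hypotheses are weighted. The second statement costs a factor arbitrarily close to 1 in the total error. The third costs a factor of at most $4L$ for answers of at most $L$ symbols. For answers of unrestricted length we show that it is incompatible with every total bound polynomial in $k$.

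Section 2 sets out the problem, the known theorem and earlier work.

Section 3 gives a first solution, with a rate at every sample size.

Section 4 gives a second solution, with monotone errors.

Section 5 proves that monotonicity has a price, and Section 6 compares the solutions.

## 2. OPERATOR INDUCTION

### 2.1. The problem and the known solution

At step $n$ we are shown a question $Q_n$. We give a distribution $P_n$ on its possible answers, and then see the answer $A_n$. Unless otherwise stated, $Q_n$ may depend in any way on earlier steps. Given all that precedes it, $A_n$ has distribution $\mu(\cdot|Q_n)$. We call $\mu$ the *source*. A predictor may toss coins.

The possible answers form a prefix-free set of finite words over a countable alphabet. For a distribution $P$ on answers, let $P(x)$ be the probability that the answer begins with $x$. Let $P(\cdot|x)$ be the distribution of the next symbol, fixed arbitrarily if $P(x)=0$. The *squared error* of $P$ is

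$$
e(P|Q)=\sum_x\mu(x|Q)\,\bigl\|P(\cdot|x)-\mu(\cdot|x,Q)\bigr\|^2, \tag{1}
$$

where $x$ runs over proper prefixes of answers and the norm is Euclidean. We put $r_n=E\,e(P_n|Q_n)$.

Two cases are of particular interest.

- If the answers are binary strings followed by a terminating symbol, $\sum_n r_n$ is the quantity bounded in equation (12) of [1].
- If each whole answer is regarded as one symbol, (1) is $\sum_A(P(A)-\mu(A|Q))^2$. This covers categorization, and also strings of any length scored as wholes.

By Pinsker's inequality and the chain rule, (1) is at most the Kullback–Leibler error $\mathrm{KL}(\mu(\cdot|Q)\,\|\,P)$.

We are given countably many hypotheses $O^j(A|Q)\ge0$, with $\sum_AO^j(A|Q)\le1$, and positive weights with $\sum_jw_j\le1$. We say that the source *has complexity $k$* if it is one of the hypotheses and its weight is $2^{-k}$. In [1] the hypotheses are partial recursive, undefined values count as zero, and $k$ is description length. Our upper bounds hold for every choice of hypotheses and weights.

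For a finite set $S$ of indices of past examples, let

$$
\xi(S)=\sum_jw_j\prod_{i\in S}O^j(A_i|Q_i),\qquad
B_S(A|Q)\ \propto\ \sum_jw_j\,O^j(A|Q)\prod_{i\in S}O^j(A_i|Q_i), \tag{2}
$$

with $B_S$ normalized over $A$. Solomonoff's predictor $B$ uses $S=\{1,\dots,n-1\}$. For a source of complexity $k$ it satisfies

$$
\sum_n r_n\le k\ln2. \tag{3}
$$

This also holds for the Kullback–Leibler error [1–3].

Here is how little (3) says about a single step. Let questions and answers be elements of a large finite field, with answers counted as single symbols. Draw the questions uniformly and independently. Let the source give uniform answers and have weight $1/2$. Divide the other half equally among the polynomials of degree less than $m$, regarded as deterministic hypotheses.

If the first $m+1$ questions are distinct, the first $m$ predictions are exactly right. The next prediction is an equal mixture of the source and the interpolating polynomial. As the field grows,

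$$
r_1,\dots,r_m\to0,\qquad r_{m+1}\to\tfrac14. \tag{4}
$$

Here $k=1$, and $m$ is as large as we like.

### 2.2. Earlier work

Hutter [3] extends the total bound to general finite alphabets and loss functions. Recent extensions treat learned approximations of the universal distribution [4] and the prediction of selected bits [5].

Grünwald and Kotłowski [6] pose the problem of passing from total to individual risk. For i.i.d. data, the average of all past Bayes predictors has error at most $k\ln2/n$ [7, 8], but its errors need not have a finite sum. Averaging only recent predictors, as in [9], repairs this for i.i.d. data, but loses the guarantee for arbitrary questions. Tempered posteriors give individual bounds in Hellinger distance [10], which does not dominate (1) on long answers. Our first solution belongs to this family of ideas.

Viering, Mey and Loog [11] ask when learning can be monotone. Pestov [12] and Bousquet et al. [13] construct monotone classifiers; the general conversion in [13] adds a term of order about $n^{-1/2}$ to the error bound. Mhammedi [14] obtains fast rates with monotonicity that holds with high probability. We know of no earlier result combining exact monotonicity in expectation with a total error of order $k$, or showing when this combination is impossible.

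## 3. ERRORS THAT FALL FASTER THAN 1/n

### 3.1. First solution

Fix $0<\varepsilon<1$. Imagine choosing $u$ uniformly from $[1-\varepsilon,1]$, keeping each past example with probability $u$, and applying (2) to those kept. We predict with the average of the results:

$$
P_n=\frac1\varepsilon\int_{1-\varepsilon}^1\ \sum_{S\subseteq\{1,\dots,n-1\}}u^{|S|}(1-u)^{n-1-|S|}\,B_S(\cdot|Q_n)\,du. \tag{5}
$$

This predictor is deterministic, ignores the order of the examples, and does not need to know $k$.

For i.i.d. questions, let $\rho_n$ be the expected error at step $n$ conditional on the first $n-1$ examples. Thus $r_n=E\rho_n$.

**Theorem 1.** *Let the source have complexity $k$, with answers of any length. The following hold for (5), both for squared error and for Kullback–Leibler error.*

*(a) For arbitrary questions,*
$$\sum_n r_n\le\frac{k\ln2}{1-\varepsilon}.$$

*(b) For i.i.d. questions,*
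$$r_n\le\frac{k\ln2}{\varepsilon n}\quad\text{for all }n,\qquad\text{and}\qquad nr_n\to0.$$

*(c) For i.i.d. questions, $n\rho_n\to0$ almost surely. For each $0<\delta<1$, with probability at least $1-\delta$,*
$$\rho_n\le\frac{k\ln2}{\varepsilon\delta n}\quad\text{for all }n\text{ simultaneously}.$$

### 3.2. Convergence proof

It is enough to treat the Kullback–Leibler error.

*(a)* Fix $0<u\le1$. Mark each index with probability $u$, independently of everything else, and let $S_n$ be the set of marked indices below $n$. The normalizer in (2) is at most $\xi(S)$, so for marked $n$,

$$B_{S_n}(A_n|Q_n)\ge\xi(S_{n+1})/\xi(S_n).$$

Since $\xi(\emptyset)\le1$ and $\xi(S)\ge2^{-k}\prod_{i\in S}\mu(A_i|Q_i)$,

$$
\sum_{n\le N,\ n\text{ marked}}\ln\frac{\mu(A_n|Q_n)}{B_{S_n}(A_n|Q_n)}\le k\ln2.
$$

Each term has an integrable negative part, because $\ln(B/\mu)\le B/\mu$. The mark on $n$ is independent of $S_n$ and of the examples. Taking expectations and letting $N$ grow therefore gives

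$$
u\sum_nE\,\mathrm{KL}\bigl(\mu(\cdot|Q_n)\,\|\,B_{S_n}(\cdot|Q_n)\bigr)\le k\ln2. \tag{6}
$$

The divergence is convex in its second argument. Averaging over the marks and over $u\ge1-\varepsilon$ proves (a).

*(b)* Let $g(S)$ be the error of $B_S$ averaged over a fresh question. Let $U_{n,m}$ be the average of $g(S)$ over the $m$-element subsets of $\{1,\dots,n-1\}$. Its expectation $g_m$ does not depend on $n$, and (6) with $u=1$ says that $\sum_{m\ge0}g_m\le k\ln2$. By convexity,

$$
\rho_n\le\sum_{m<n}c_{n,m}U_{n,m},\qquad
c_{n,m}=\frac1\varepsilon\int_{1-\varepsilon}^1\binom{n-1}{m}u^m(1-u)^{n-1-m}\,du. \tag{7}
$$

The same integral over $[0,1]$ equals $1/n$. Hence $nc_{n,m}\le1/\varepsilon$, which gives the bound on $r_n$. For fixed $m$ we also have $nc_{n,m}\le n^{m+1}\varepsilon^{n-1-m}\to0$. Dominated convergence gives $nr_n\to0$.

*(c)* For $M\ge0$, put $V_n^M=\sum_{M\le m<n}U_{n,m}$. Let $\mathcal G_n$ be generated by the unordered collection of the first $n-1$ examples, together with all later examples. These $\sigma$-fields decrease with $n$. By symmetry, $E[U_{n,m}|\mathcal G_{n+1}]=U_{n+1,m}$ for $m<n$, and so

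$$E[V_n^M|\mathcal G_{n+1}]\le V_{n+1}^M.$$

Thus $V_N^M,V_{N-1}^M,\dots,V_1^M$ is a nonnegative supermartingale. Applying the maximal inequality and letting $N$ grow,

$$
\Pr\Bigl(\sup_nV_n^M>\lambda\Bigr)\le\frac1\lambda\sum_{m\ge M}g_m. \tag{8}
$$

Since $n\rho_n\le V_n^0/\varepsilon$, the case $M=0$ gives the simultaneous bound.

That case also shows that the $U_{n,m}$ are almost surely bounded. For fixed $M$, the terms of (7) with $m<M$ are therefore $o(1/n)$. It follows that

$$\limsup_n n\rho_n\le\varepsilon^{-1}\sup_nV_n^M$$

almost surely. By (8), the right side tends to zero in probability as $M$ grows. ∎

## 4. ERRORS THAT NEVER RISE

### 4.1. Second solution

Suppose that the source gives answers of at most $L$ symbols, and that $L$ is known. Normalize each $O^j(\cdot|Q)$, using any fixed distribution if it is identically zero.

We keep a distribution $p_n$ on the hypotheses, starting with $p_1(j)=w_j/\sum_iw_i$. On receiving $Q_n$ we draw a fresh index $J$ from $p_n$ and predict with $O^J(\cdot|Q_n)$.

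When the answer $a_1\cdots a_h$ arrives, hypothesis $j$ receives the quadratic score

$$
\sigma_j=\sum_{i=1}^h\bigl\|O^j(\cdot|a_1\cdots a_{i-1},Q_n)-\mathbf 1_{a_i}\bigr\|^2\in[0,2L],
$$

where $\mathbf 1_a$ is the point mass at $a$. With $\bar\sigma=\sum_jp_n(j)\sigma_j$, we set

$$
p_{n+1}(j)=p_n(j)\Bigl(1+\frac{\bar\sigma-\sigma_j}{2L}\Bigr). \tag{9}
$$

The new weights are nonnegative and sum to one.

The update itself is known. It is a replicator rule, related to the Prod algorithm [15], and is the weighted-score update of Freeman et al. [16] with a constant step. That such rules improve the expected payoff is the idea behind Fisher's fundamental theorem and absolutely expedient automata [17]. What we need in addition is a total bound independent of the number of examples.

**Theorem 2.** *Suppose the answers have at most $L$ symbols. The squared errors of the predictor (9) satisfy the following.*

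*(a) For a source of complexity $k$ and arbitrary questions,*
$$\sum_n r_n\le4Lk\ln2.$$

*(b) For i.i.d. questions and any source, whether or not it is among the hypotheses,*
$$r_1\ge r_2\ge r_3\ge\cdots.$$
*Indeed, $\rho_n$ is a supermartingale.*

*For a source of complexity $k$ and i.i.d. questions it follows that $r_n\le4Lk\ln2/n$ and $nr_n\to0$.*

### 4.2. Convergence proof

The constant comes from the following inequality.

**Lemma 1.** *Let $0\le d\le1$. If $X$ has mean $d^2$ and takes its values in an interval of length $2d$, then $E\ln(1+X)\ge d^2/2$.*

*Proof.* For some $m\in[0,1]$, the variable $1+X$ lies between $\alpha(d)$ and $\beta(d)$, where

$$\alpha(t)=1+t^2-2t(1-m),\qquad \beta(t)=1+t^2+2tm.$$

If $m=0$, then $X=d^2$ almost surely, and $\ln(1+d^2)\ge d^2/2$.

Otherwise $\alpha(t)=(1-t)^2+2tm$ is positive on $[0,1]$. Since $m\alpha(d)+(1-m)\beta(d)=1+d^2$, concavity gives

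$$E\ln(1+X)\ge m\ln\alpha(d)+(1-m)\ln\beta(d).$$

Put $\varphi(t)=m\ln\alpha(t)+(1-m)\ln\beta(t)-t^2/2$. Then $\varphi(0)=0$, and differentiation gives

$$
\varphi'(t)=\frac{t(1-t^2)(t+2m-1)^2}{\alpha(t)\beta(t)}\ge0\qquad(0\le t\le1).
$$

So $\varphi(d)\ge0$. ∎

*Proof of Theorem 2(a).* Consider one symbol $a$, with true distribution $v$ and predicted distribution $v'$. Let

$$
X=\tfrac12\bigl(\|v'-\mathbf 1_a\|^2-\|v-\mathbf 1_a\|^2\bigr)
=\tfrac12\bigl(\|v'\|^2-\|v\|^2\bigr)-(v'_a-v_a).
$$

Its mean is $d^2=\frac12\|v'-v\|^2\le1$. Any two of its values differ by at most $\sqrt2\,\|v'-v\|=2d$. By Lemma 1,

$$
E\ln(1+X)\ge\tfrac14\|v'-v\|^2. \tag{10}
$$

Let $X_{j,i}$ be this variable for hypothesis $j$ and the $i$th symbol of $A_n$, with $X_{j,i}=0$ after the answer ends. Write $p_n(\mu)$ for the weight of the source. By (9),

$$
\frac{p_{n+1}(\mu)}{p_n(\mu)}=\sum_jp_n(j)\,\frac1L\sum_{i=1}^L(1+X_{j,i}).
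$$

Take logarithms and use concavity. Then apply (10) to each term, conditionally on the past, the question and the preceding symbols. Sums and expectations may be exchanged, since every logarithm is at most $\ln2$. The result is

$$
E\ln p_{n+1}(\mu)-E\ln p_n(\mu)\ge\frac{r_n}{4L}.
$$

Now sum over $n$, using $p_1(\mu)\ge2^{-k}$ and $p_n(\mu)\le1$.

*Proof of Theorem 2(b).* Let $d_j\in[0,2L]$ be the error (1) of hypothesis $j$, averaged over the question. Then $\rho_n=\sum_jp_n(j)d_j$. Conditionally on the past, $\sigma_j$ has mean $d_j+c$, where $c$ is the expected score of the source and does not depend on $j$. Therefore

$$
E[\rho_{n+1}\mid\text{past}]-\rho_n
=\frac1{2L}\sum_jp_n(j)\,d_j(\rho_n-d_j)
=-\frac1{2L}\sum_jp_n(j)(d_j-\rho_n)^2\le0.
$$

Finally, a nonnegative nonincreasing sequence satisfies $nr_n\le\sum_{i\le n}r_i$ and $nr_n\le2\sum_{i>n/2}r_i$. These give the last assertions. ∎

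## 5. THE PRICE OF MONOTONICITY

Theorem 2 differs from (3) in two ways: it depends on the length of the answers, and its constant exceeds 1. Neither difference can be removed. Both lower bounds use a single repeated question, so they apply also to induction on unordered sets. Both allow randomized predictors.

### 5.1. Long answers

Let answers consist of exactly $\ell$ bits and a terminator. The source $\nu_q$ gives the all-ones answer with probability $q$, and otherwise gives a uniformly random answer. Consider the $\ell$ sources with

$$q\in\{0,2^{-1},2^{-2},\dots,2^{-(\ell-1)}\}.$$

With equal weights, (3) bounds the total error on each by $\ln\ell$.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property for all sufficiently large $\ell$. If a predictor's expected squared errors are nonincreasing on each of these sources, its total error on one of them is at least $c\sqrt\ell$.*

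In terms of $k=\log_2\ell$, the lower bound is $c\,2^{k/2}$.

The idea is that a predictor with small total error on $\nu_0$ must grow steadily more confident that a run of ones is an accident. This steadily worsens its score on a source that produces such runs, too rarely for one to have been seen yet.

Write $r_n(q)$ for the error on $\nu_q$. The following lemma holds for every predictor.

**Lemma 2.** *Let $q>0$ and $q'=2^{-t}q$ be parameters of the class, with $t\ge1$ and $z=nq\le1$. Then*

$$
\frac{r_n(q')}{q'}\le\frac{r_n(0)}{q'}+e^{3z}\,\frac{r_n(q)}q+6-\frac{\max(t-4,0)}8. \tag{11}
$$

*Proof.* Write $e_q(P)$ for the error (1) of $P$ on $\nu_q$. Put $\theta=2^{-t}$ and $q=2^{-m}$.

The expected quadratic score is linear in the source, and differs from (1) by a term independent of $P$. Since $\nu_{q'}=(1-\theta)\nu_0+\theta\nu_q$,

$$
e_{q'}(P)=(1-\theta)e_0(P)+\theta e_q(P)-G, \tag{12}
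$$

with $G$ independent of $P$. Substituting $P=\nu_{q'}$ shows that $G\ge\theta e_q(\nu_{q'})$.

The sources have the same next-symbol probabilities except after the prefixes $1^i$, $0\le i<\ell$. There $\nu_q$ gives the symbol 1 probability $(1+\gamma_i(q))/2$, where

$$\gamma_i(q)=\frac q{q+(1-q)2^{-i}}.$$

For $m+2\le i\le m+t-3$ we have $\gamma_i(q)\ge3/4$, $\gamma_i(q')\le1/4$ and $\nu_q(1^i)\ge q$. Each such prefix contributes at least $q/8$ to $e_q(\nu_{q'})$. Hence

$$
G\ge q'\max(t-4,0)/8. \tag{13}
$$

Also $\gamma_i(q)\le\min(1,2^{i+1-m})$, so

$$e_0(\nu_q)=\tfrac12\sum_{i<\ell}2^{-i}\gamma_i(q)^2\le3q.$$

Use $\nu_0(x)\le\nu_q(x)/(1-q)$ and $\|v+v'\|^2\le(1+z)\|v\|^2+(1+1/z)\|v'\|^2$. They give, for every $P$,

$$
e_0(P)\le\frac{1+z}{1-q}\,e_q(P)+3q\Bigl(1+\frac1z\Bigr). \tag{14}
$$

Call a training example *marked* if it came from the all-ones component of the source. Given the pattern of marks on the first $n-1$ examples, the distribution of $P_n$ does not depend on the parameter. The probability of a pattern with $j$ marks under $q'$ is at most $\theta^j(1-q)^{-(n-1)}$ times its probability under $q$.

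Let $F$ be the event that some example is marked, and put $Y=(1-\theta)e_0(P_n)+\theta e_q(P_n)$. Outside $F$,

$$
E_{q'}[Y;F^c]\le r_n(0)+\theta(1-q)^{-(n-1)}E_q[e_q(P_n);F^c].
$$

On $F$, bound $Y$ by the right side of (14). Since $\Pr_{q'}(F)\le nq'$,

$$
E_{q'}[Y;F]\le\theta(1+z)(1-q)^{-n}E_q[e_q(P_n);F]+3q'(z+1).
$$

Because $q\le1/2$, we have $(1+z)(1-q)^{-n}\le e^{3z}$. Adding the two estimates and using (12),

$$r_n(q')\le r_n(0)+\theta e^{3z}r_n(q)+6q'-G.$$

Apply (13) and divide by $q'$. ∎

*Proof of Theorem 3.* Suppose the predictor is monotone, with total error at most $H\ge1$, on every source in the class. Then $nr_n(q)\le H$ for all $n$ and $q$.

Put $K=2^{60}$, $n_i=K^i$ and $y_i=n_ir_{n_i}(0)$. The errors on $\nu_0$ at steps $n_{i-1}<n\le n_i$ sum to at least $y_i/2$, so $\sum_{i\ge1}y_i\le2H$.

Divide the positive integers into consecutive blocks of length $T=\lceil60H\rceil$. One of the first $\lceil960KH\rceil$ blocks, say $I=\{i_0,\dots,i_0+T-1\}$, has

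$$\sum_{i\in I}y_i\le\frac1{480K}.$$

Choose a power of two $z$ with $1/(480H)<z\le1/(240H)$. Then

$$
\frac Kz\sum_{i\in I}y_i\le H. \tag{15}
$$

Let $q_i=z/n_i$. For $i\le i_0+T$ we have $\log_2(1/q_i)\le CH^2$, where $C$ is an absolute constant. Suppose that $\ell>CH^2$. Then these $q_i$, and $1/n_{i_0}$, are parameters of the class. Define

$$h_i=r_{n_i}(q_i)/q_i\ge0.$$

First apply (11) with $n=n_{i_0}$, $q=1/n$ and $q'=q_{i_0}$. It gives

$$h_{i_0}\le y_{i_0}/z+e^3H+6\le28H.$$

Next, for $i\in I$, use monotonicity on $\nu_{q_{i+1}}$, followed by (11) with $n=n_i$, $q=q_i$ and $t=60$:

$$
h_{i+1}\le\frac{r_{n_i}(q_{i+1})}{q_{i+1}}\le\frac{Ky_i}z+e^{3z}h_i-1.
$$

If $h_i\le30H$, then $(e^{3z}-1)h_i\le4z\cdot30H\le1/2$, and consequently

$$h_{i+1}\le h_i+Ky_i/z-1/2.$$

By (15) and induction, $h_{i_0+j}\le29H-j/2$ for $0\le j\le T$. At $j=T$ the right side is negative, which is impossible.

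Thus $\ell\le CH^2$. Take $H$ to be the larger of 1 and the greatest total error; if that error is infinite there is nothing to prove. For $\ell>C$ we conclude that the greatest total error is at least $\sqrt{\ell/C}$. ∎

### 5.2. Single symbols

**Theorem 4.** *There are $c>1$ and two coins, with weights $w_0+w_1=1$, for which no predictor is monotone on coin 0 and has total squared error at most $c\ln(1/w_j)$ on each coin $j$.*

*Proof.* Let $\delta\le1/4$ be small. Give coins 0 and 1 the biases $1/2-\delta$ and $1/2+\delta$, and the weights $1-\delta$ and $\delta$. Take $c=1+\delta^2$. Implied constants below are absolute.

Let $\Lambda_n$ be the likelihood ratio of coin 1 to coin 0 on the first $n-1$ tosses. Under coin 0,

$$
E\Lambda_n^2=\Bigl(1+\frac{16\delta^2}{1-4\delta^2}\Bigr)^{n-1},\qquad
E\sqrt{\Lambda_n}=(1-4\delta^2)^{(n-1)/2}.
$$

The posterior weight $W_n$ of coin 1 is at most $\min(1,2\delta\Lambda_n)$. The expected error of $B$ on coin 0 is $b_n=8\delta^2EW_n^2$. Put $M=\lceil\delta^{-2}\rceil$ and $T=\lceil\ln(1/\delta)\rceil$. The bounds $W_n^2\le4\delta^2\Lambda_n^2$ and $W_n^2\le\sqrt{\Lambda_n}$ give, respectively,

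$$
\sum_{n\le M}b_n=O(\delta^2),\qquad\sum_{n>TM}b_n=O(\delta^2). \tag{16}
$$

On coin 0, the first $n-1$ Kullback–Leibler errors of $B$ sum to

$$\ln(1/w_0)-E\ln(1+w_1\Lambda_n/w_0).$$

This tends to $\ln(1/w_0)$, since $\ln(1+y)\le\sqrt y$. The same argument applies to coin 1.

For biases $v,v'$ within $\delta$ of $1/2$, the divergence $\int_{v'}^v\frac{v-t}{t(1-t)}\,dt$ is at most $2(v-v')^2/(1-4\delta^2)$. So the total squared error of $B$ on coin $j$ is at least $(1-4\delta^2)\ln(1/w_j)$. In particular, $\sum_nb_n\ge\delta/2$.

Suppose a predictor $P$ has the properties in the statement, with errors $r_n$ on coin 0. The prediction $B_n$ of $B$ at step $n$ is the posterior mean. So, averaged over the weights, the squared error of $P_n$ exceeds that of $B_n$ by exactly $E\|P_n-B_n\|^2$. Keeping only coin 0 in this last expectation, and using the triangle inequality in $L^2$,

$$
w_0\sum_n\bigl(\sqrt{r_n}-\sqrt{b_n}\bigr)^2\le(c-1+4\delta^2)\sum_jw_j\ln\frac1{w_j}=O(\delta^2). \tag{17}
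$$

By (16) and (17), $\sum_{n\le M}r_n=O(\delta^2)$. Monotonicity then gives $\sum_{n\le TM}r_n=O(T\delta^2)$. Using (17) and (16) again,

$$\sum_nb_n=O\bigl(\delta^2\ln(1/\delta)\bigr).$$

For small $\delta$ this contradicts $\sum_nb_n\ge\delta/2$. ∎

## 6. CHOOSING BETWEEN THE SOLUTIONS

For answers of bounded length, both solutions have the best possible order in $k$ and $n$. To see this, take $k$ questions and all $2^k$ ways of assigning them fixed binary answers. Averaged over these sources, the first occurrence of each question costs at least $1/2$. So some source has total error at least $k/2$.

For a given $n\ge k$, give each of these questions probability $1/n$, and put the remaining probability on a dummy question. The $n$th question is a first occurrence of one of the $k$ questions with probability at least $k/(en)$. So some source has $r_n\ge k/(2en)$.

The first solution suits long answers, and cases where the constant in (3) matters. It also gives a bound that makes no reference to an order of presentation. The inequality in Theorem 1(b) used only exchangeability, so it holds for any $n$ fixed questions presented in random order. Equivalently, if each of the $n$ answers is predicted from the other $n-1$ examples, the expected errors sum to at most $k\ln2/\varepsilon$.

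The second solution suits categorization and other problems with short answers. For single-symbol answers its total error is at most $4k\ln2$. With i.i.d. questions, no example is expected to make it worse, even if every hypothesis is wrong.

We have not found the exact price of monotonicity. For single symbols, the best constant valid for all weights is greater than 1 and at most 4. For the class in Section 5.1, the best total error lies between $c\sqrt\ell$ and $4(\ell+1)\ln\ell$. Like (2), both solutions involve infinite sums, and we do not claim that they are computable when the hypotheses include all partial recursive operators.
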